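# Selective Prediction of the Entire Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

In selective prediction, an algorithm reads an arbitrary sequence in $[0,1]^n$ and predicts a statistic of a future window of its choice. The optimal squared loss for the mean is known to be $\Theta(1/\log n)$. We ask whether the algorithm can also predict how the data will be arranged inside the window. We show that it can write down a forecast of the whole window whose Fourier coefficients are *all* accurate at once, with the same loss $\Theta(1/\log n)$. This extends to polynomial phases of any fixed degree. We then measure the error of the forecast in the Gowers norm $U^s$, where $s=1$ is mean prediction, and determine the optimal squared loss for every $s$. It is $\Theta(1/\log n)$ for $s\le 2$, $\Theta(\log\log n/\log n)$ for $s=3$, and $\Theta((\log n)^{-(s+1)/2^{s-1}})$ for $s\ge4$. We also give tight bounds for predicting $K$ arbitrary weighted averages, and predict the density of arithmetic progressions of any fixed length.

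## 1 Introduction

Suppose that you record the demand on a power grid every hour. At a moment of your choice, you must issue a forecast for a period of your choice. Drucker [Dru13] showed that you can predict the average demand with no assumption beyond boundedness, and Qiao and Valiant [QV19] showed that you can even predict its histogram. Neither forecast says *when* the demand will be high. An operator would like to know the daily cycle, the weekly cycle, and any other cycle that turns out to be present. Can one forecast have the right amplitude and phase at every frequency?

The algorithm in those works predicts that the next block of data will resemble the previous one. For our question, this fails even on a pure tone of random frequency, since copying the previous block gives a random phase. Treating the frequencies separately does not help either: a union bound over $K$ statistics costs $K/\log n$, and a window has as many Fourier coefficients as entries. Nevertheless, all frequencies together turn out to be no harder to predict than the mean, up to a constant factor.

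Formally, a sequence $x\in[0,1]^n$ is fixed in advance and revealed one entry at a time. Exactly once, after seeing $x_1,\dots,x_t$ for some $t<n$, a randomized algorithm names a window $I=\{t+1,\dots,t+m\}\subseteq[n]$ and a *forecast* $y\in\mathbb R^I$. Its *error* is a given seminorm of $x-y$ on $I$. The *optimal squared loss* is the smallest expected squared error that can be guaranteed on every $x$. Our algorithms choose $I$ independently of the data, while our lower bounds allow $I$ to be chosen adaptively.

We view vectors as functions on $\mathbb Z$, extended by zero. A function attached to a window $I$ depends only on the entries in $I$. The norms $\|g\|_p$ of vectors are unnormalized, and $e(z)=e^{2\pi iz}$. We assume $n\ge16$. Constants may depend on the parameters $d$ and $s$ below.

### 1.1 Overview of Results

**Predicting all frequencies.** For a window $I$ of length $m$, let
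$$\|g\|_{d,I}=\sup_{\deg P\le d}\Big|\frac1m\sum_{a\in I}g(a)e(P(a))\Big|,$$
where $P$ ranges over real polynomials. For $d=1$ this is the largest Fourier coefficient of $g$. Larger $d$ also covers cycles whose frequency drifts.

**Theorem 1.1.** *For every fixed $d\ge1$, there is an algorithm with $\mathbb E\|x-y\|_{d,I}^2=O(1/\log n)$ on every sequence of length $n$. It uses polynomially many real-number operations.*

Taking $P=0$ recovers mean prediction, so the bound is tight by [QV19]. The algorithm is a cascade with one stage per timescale. Each stage predicts the output of the preceding stage, but has to commit to its prediction further in advance.

**Predicting arbitrary weighted averages.** Suppose that each window $I$ comes with a set $\Phi_I\subseteq[-1,1]^I$ of at most $K$ weight vectors, and that the error is $\max_{\phi\in\Phi_I}|\langle\phi,x-y\rangle|/m$.

**Theorem 1.2.** *For $K\ge16$, the optimal squared loss is $O(\min\{1,\log\log K/\log n\})$. For all such $K$ and $n$, this is tight for some choice of the sets $\Phi_I$.*

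Thus Theorem 1.1 depends on the structure of polynomial phases: a general family of $\mathrm{poly}(n)$ weight vectors costs an extra factor of $\log\log n$.

**Predicting higher-order structure.** The mean and the Fourier transform are the first two levels of a hierarchy.

**Definition 1.3.** For finitely supported $g:\mathbb Z\to\mathbb R$ and $s\ge1$, the Gowers norm is given by
$$\|g\|_{U^s}^{2^s}=\sum_{a\in\mathbb Z,\ h\in\mathbb Z^s}\ \prod_{\omega\in\{0,1\}^s}g(a+\omega\cdot h).$$
We write $q=2^s/(s+1)$ and $\|g\|_{U^s(I)}=|I|^{-1/q}\|g1_I\|_{U^s}$.

This normalization is the usual one up to a constant, and $\|g\|_{U^1(I)}$ is the absolute value of the mean. A forecast that is accurate in $U^s(I)$ has approximately the right density of $(s+1)$-term progressions, among many other patterns.

**Theorem 1.4.** *For the error $\|x-y\|_{U^s(I)}$, the optimal squared loss is*
$$\begin{cases}\Theta(1/\log n),&s=1,2,\\ \Theta(\log\log n/\log n),&s=3,\\ \Theta\big((\log n)^{-(s+1)/2^{s-1}}\big),&s\ge4.\end{cases}$$
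*Moreover, for each $s\ge3$ there is $c>0$ such that, for $0<\epsilon\le c$, the optimal worst-case probability of an error of at least $\epsilon$ is $\Theta(\min\{1,1/(\epsilon^q\log n)\})$.*

The three regimes have a common explanation. A surprise that occupies a $1/R$ fraction of the window causes an error of about $R^{-1/q}$. For every $R\le\log n$, the adversary can arrange such a surprise with probability about $R/\log n$, contributing $R^{1-2/q}/\log n$ to the loss. Large surprises dominate when $q<2$, and small ones dominate when $q>2$. When $s=3$ we have $q=2$, and all $\log\log n$ dyadic values of $R$ contribute equally. The main work is to show that the adversary can do no better.

**Counting unseen progressions.** Our last result concerns a scalar statistic, as in the original model of [QV19]. Let
$$\mathrm{AP}_I(x)=\frac1{m^2}\sum_{a,h\in\mathbb Z}\ \prod_{i=0}^s(x1_I)(a+ih).$$
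This statistic belongs to neither of the classes treated there. It is not smooth in earth mover's distance, since it depends on the order of the data. It is not concatenation-concave, since appending $m$ zeros to $m$ ones divides it by four.

**Theorem 1.5.** *For every fixed $s\ge2$, the statistic $\mathrm{AP}_I(x)$ can be predicted with expected squared loss $O(\log\log n/\log n)$.*

We do not know whether the factor $\log\log n$ is needed here. We also leave open whether the optimal rate in Theorem 1.4 can be attained efficiently for $s\ge4$. Our optimal algorithm for that case comes from the minimax theorem, and the efficient one in Section 4 loses a factor $(\log\log n)^{2/q}$.

### 1.2 Related Work

The closest works are those of Drucker [Dru13], who proved the $O(1/\log n)$ bound for the mean, and Qiao and Valiant [QV19], who proved the matching lower bound and treated smooth and concatenation-concave statistics. We use their device of choosing a random timescale. Our hard distributions are variants of the tree construction in [QV19].

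Qiao and Valiant [QV21] later obtained excess risk $O((\log\log|\mathcal L|+\log\log n)/\log n)$ for selecting a model from a class $\mathcal L$. The idea that running an online learner on blocks gives a doubly logarithmic dependence on the class size is theirs, and it also underlies Theorem 1.2. Their algorithm uses one pair of timescales. Our cascade couples all timescales, which is how it avoids a $\log\log n$ term. Other extensions restrict the stopping times [LQ25] or use bandit feedback [BCC26]. To our knowledge, neither the Fourier transform nor the Gowers norms have been studied in this model.

Each stage of the cascade chooses its forecast so as to control a gradient term, as in Blackwell's approachability [Bla56] and defensive forecasting [VTS05]. Forecasts that pass a family of tests are also the subject of outcome indistinguishability [DKR+21]. In the online forecasting protocols of this literature, the forecaster sees each outcome before predicting the next. Here it must commit to all $m$ values before seeing any of them.

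The norms $U^s$ are due to Gowers [Gow01], and $q$ is the critical exponent studied by Eisner and Tao [ET12]. A qualitative precursor of Theorem 1.4 is the fact that multiple ergodic averages are governed by the zero-entropy part of a stationary process [DL96]. Lemma 4.1 resembles the arithmetic regularity lemma [GT10], except that its structured part is computed without looking at the interval being decomposed. In Section 3, the use of Hölder's inequality over bases is a standard device for Brascamp–Lieb inequalities, and the assignment of heights is modeled on the online interval coloring of Kierstead and Trotter [KT81].

## 2 Tight Loss Bounds for Linear Statistics

### 2.1 A Cascade of Predictors

Fix an integer $B\ge2$ and let $k=\lfloor\log_Bn\rfloor$. We ignore all entries after the first $B^k$, and so take $n=B^k$ when analyzing the cascade. A *block of level $l$*, for $0\le l\le k$, is a subset of $[n]$ of the form $\{iB^l+1,\dots,(i+1)B^l\}$. A *random block* is obtained by choosing a uniform level and then a uniform block of that level. Thus $I$ is chosen with probability $|I|/((k+1)n)$.

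For every block $I$ of level $j$ and every $0\le l<j$, we are given a differentiable potential $\Psi_{I,l}:\mathbb R^I\to[0,\infty)$ with $\Psi_{I,l}(0)=0$. The algorithm maintains sequences $y^{(0)},\dots,y^{(k)}\in[0,1]^n$. Put $y^{(-1)}=x$ and $D_l=y^{(l-1)}-y^{(l)}$. Let $D_l^{<J}$ be the restriction of $D_l$ to the times before the block $J$.

> **Algorithm 1: Cascade Prediction**
>
> 1. Draw a random block $I^*$, and let $j$ be its level.
> 2. Just before any block $J$ begins, letting $l$ be its level, compute
> $$G_J=\sum_{\text{blocks }I\supsetneq J}\nabla\Psi_{I,l}(D_l^{<J})\big|_J.$$
> Set $y^{(l)}|_J$ to $G_J/2$, with each coordinate clipped to $[0,1]$.
> 3. Just before $I^*$ begins, output the window $I^*$ and the forecast $y^{(j)}|_{I^*}$.

Step 2 uses only values at earlier times, so this is a valid online algorithm. For blocks $J\subsetneq I$ with $J$ of level $l$, put $u=D_l^{<J}$ and $w=D_l1_J$, and define
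$$\mathrm{rem}(I,J)=\Psi_{I,l}(u+w)-\Psi_{I,l}(u)-\langle\nabla\Psi_{I,l}(u),w\rangle.$$

**Lemma 2.1.** *On every input sequence,*
$$\sum_{l=0}^k\Big(\|D_l\|_2^2+\sum_{I\text{ of level}>l}\Psi_{I,l}(D_l)\Big)\le n+\sum_{J\subsetneq I}\mathrm{rem}(I,J).$$

*Proof.* Let $J$ have level $l$. The vector $y^{(l)}|_J$ is the Euclidean projection of $G_J/2$ onto $[0,1]^J$, and $y^{(l-1)}|_J$ lies in this cube. Hence $\langle G_J/2-y^{(l)},D_l1_J\rangle\le0$. Summing over the blocks of level $l$ gives
$$\sum_J\langle G_J,D_l1_J\rangle\le2\langle y^{(l)},D_l\rangle=\|y^{(l-1)}\|_2^2-\|y^{(l)}\|_2^2-\|D_l\|_2^2.$$
Telescoping within each $I$ shows that the left side equals $\sum_I\Psi_{I,l}(D_l)$ minus the remainders with $J$ of level $l$. Now sum over $l$ and use $\|x\|_2^2\le n$. ∎

### 2.2 Norms That Discount Short Intervals

The remainders are small if the norm is smooth and no short subinterval has much influence on it.

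**Lemma 2.2.** *Let $p\ge2$ be an integer. Suppose that each window $I$ has a seminorm $N_I(g)=\|T_Ig\|_{L^p}$, where $T_I$ is a linear map into a real or complex $L^p$ space. Suppose also that*
$$|I|\,N_I(g)^2\le(|J|/|I|)^{1/2}\,\|g\|_2^2\tag{1}$$
*whenever $g$ is supported on an interval $J\subseteq I$. Then Algorithm 1, with suitable parameters, achieves $\mathbb E\,N_I(x-y)^2\le4\log(16p^2)/\log n$.*

*Proof.* Take $B=16p^2$, and $\Psi_{I,l}=2^{j-l}|I|N_I^2$ for $I$ of level $j$. We use the standard smoothness inequality for $L^p$, which follows by differentiating twice and applying Hölder's inequality:
$$N_I(u+w)^2\le N_I(u)^2+\langle\nabla N_I^2(u),w\rangle+(p-1)N_I(w)^2.$$
By (1), every block $J$ of level $l$ satisfies
$$\sum_{I\supsetneq J}\mathrm{rem}(I,J)\le(p-1)\sum_{r\ge1}2^r(4p)^{-r}\|D_l1_J\|_2^2\le\tfrac12\|D_l1_J\|_2^2.$$
Lemma 2.1 now gives $\frac12\sum_l\|D_l\|_2^2+\sum_{I,l}\Psi_{I,l}(D_l)\le n$. Also, (1) with $J=I$ gives $\sum_{I\text{ of level }l}|I|N_I(D_l)^2\le\|D_l\|_2^2$. Together these imply
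$$\sum_{j=0}^k\ \sum_{I\text{ of level }j}|I|\sum_{l=0}^j2^{j-l}N_I(D_l)^2\le2n.$$
Since $x-y^{(j)}=\sum_{l\le j}D_l$, the triangle and Cauchy–Schwarz inequalities give
$$N_I(x-y^{(j)})^2\le2\sum_{l=0}^j2^{j-l}N_I(D_l)^2.$$
The expected loss on a random block is therefore at most $4/(k+1)$, and $k+1>\log_Bn$ for the original $n$. ∎

### 2.3 Polynomial Phases and Weighted Averages

*Proof of Theorem 1.1.* Let $\Delta=d(d+1)/2$, and put $\hat g(\alpha)=\sum_ag(a)e(\alpha_1a+\dots+\alpha_da^d)$ for $\alpha\in[0,1)^d$. Translating $g$ preserves all $L^p$ norms of $\hat g$, since up to a phase it amounts to a unimodular change of variables.

There are an even integer $p\ge4\Delta$ and a constant $A$ such that
$$\|\hat g\|_{L^p}\le A|J|^{1/2-\Delta/p}\|g\|_2\tag{2}$$
for every $g$ supported on an interval $J$. For $d=1$ we take $p=4$ and $A=1$, because $\|\hat g\|_{L^4}^4\le\|\hat g\|_{L^\infty}^2\|g\|_2^2\le|J|\|g\|_2^4$. For $d\ge2$, Wooley [Woo17, Theorem 1.1] proves (2) for all $p>4\Delta$, and we take $p=4\Delta+2$.

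For $g$ supported on $I$, define $N_I(g)=A^{-1}m^{\Delta/p-1}\|\hat g\|_{L^p}$. If $g$ is supported on $J\subseteq I$, then (2) gives $mN_I(g)^2\le(|J|/m)^{1-2\Delta/p}\|g\|_2^2$. This implies (1), so Lemma 2.2 applies.

To compare the two norms, translate $I$ to $[m]$. The trigonometric polynomial $\hat g^{p/2}$ has at most $p^dm^\Delta$ nonzero coefficients. By Cauchy–Schwarz and Parseval,
$$\|\hat g\|_{L^\infty}^p\le p^dm^\Delta\|\hat g\|_{L^p}^p.$$
Hence $\|g\|_{d,I}\le Ap^{d/p}N_I(g)$, which proves the loss bound. Finally, $N_I^p$ is an explicit polynomial of constant degree, so the gradients take polynomially many operations to compute. ∎

**Remark 2.3.** For $d=1$, we have $N_I(g)=\|g\|_{U^2(I)}$, since $\|g\|_{U^2}=\|\hat g\|_{L^4}$. Also $\|g\|_{U^1(I)}\le\|g\|_{1,I}$. This proves the upper bounds in Theorem 1.4 for $s\le2$.

*Proof of the upper bound in Theorem 1.2.* Let $p=\lceil\ln K\rceil$, and let $N_I(g)$ be the $L^p$ norm of $\phi\mapsto\langle\phi,g\rangle/m$ under the uniform distribution on $\Phi_I$. The error is at most $K^{1/p}N_I\le3N_I$. If $g$ is supported on $J$, then $mN_I(g)^2\le\|g\|_1^2/m\le(|J|/m)\|g\|_2^2$. Apply Lemma 2.2, and note that the error never exceeds $1$. ∎

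The lower bound in Theorem 1.2 is proved in Appendix A.

## 3 Tight Loss Bounds in Gowers Norms

We use the facts that $\|\cdot\|_{U^s}$ is a seminorm and that $\|g\|_{U^s}\le\|g\|_q$; see [ET12, Section 1.1]. Also,
$$\|1_J\|_{U^s}=\Theta(|J|^{1/q})\quad\text{for every interval }J.\tag{3}$$
For the lower bound in (3), count the terms with $a$ in the first half of $J$ and $0\le h_i\le|J|/(2s)$.

A *cube* is a family $(a_\omega)_{\omega\in\{0,1\}^s}$ with $a_\omega=a+\omega\cdot h$. A *basis* is a set of $s+1$ affinely independent points of $\{0,1\}^s$. A cube is determined by its values on any basis, and any two distinct points of $\{0,1\}^s$ lie in a common basis.

In Sections 3.1 and 3.2 we assume $s\ge3$, so that $q\ge2$. By the minimax theorem, it will suffice to handle a random sequence with known distribution, for which we forecast the conditional mean. The residual is then the sum of all later revisions of this forecast. We reveal the data in continuous time, so that revisions have no jumps.

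Throughout, $W$ is a Brownian motion with its usual filtration $(\mathcal F_\tau)$. We use the Burkholder–Davis–Gundy (BDG) inequality: for a continuous martingale started at zero, the $q$-th moments of its maximal absolute value and of the square root of its quadratic variation agree up to constants [RY99].

### 3.1 Martingales with Little Lookahead

The following lemma says that the residual is small in $U^s$ if, at every time $b$, the revisions already made to the entries $a\ge b$ are small.

**Lemma 3.1.** *There are constants $C,\gamma>0$ with the following property. For $a\in[n]$, let $w_\tau(a)$ be a square-integrable predictable process that vanishes for $\tau\ge a$. Put*
$$g_\tau(a)=\int_0^\tau w_r(a)\,dW_r,\qquad V_\tau(a)=\Big(\int_0^\tau w_r(a)^2\,dr\Big)^{1/2}.$$
*Suppose that, for some $\beta>0$, almost surely $\sum_{a\ge b}V_b(a)^q\le\beta$ for all $b\in[n]$. Then for every $\Lambda>0$,*
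$$\Pr\big[\|g_n\|_{U^s}^q>\Lambda\big]\le C\Big(\frac\beta\Lambda\Big)^{\gamma}\,\frac{\mathbb E\sum_aV_n(a)^q}{\Lambda}.$$

*Proof.* Let $F_\tau(a)=\max\{V_\tau(a),\sup_{r\le\tau}|g_r(a)|\}$ and $M_\tau=\sum_aF_\tau(a)^q$. The process $M_\tau$ is continuous and nondecreasing. By BDG, $\mathbb EM_n\le C\,\mathbb E\sum_aV_n(a)^q$. Fix $T>0$, and let $\rho$ be the first time at which $M_\tau=T$, or $n$ if there is no such time. Write $F=F_\rho$ and $M=M_\rho\le T$.

Define $\Gamma(a,b)=\int_0^\rho|w_r(a)w_r(b)|\,dr$. By Cauchy–Schwarz, we may write $\Gamma(a,b)=\theta(a,b)F(a)F(b)$ with $0\le\theta\le1$. For $a\ge b$ we also have $\Gamma(a,b)\le V_b(a)F(b)$, since $w(b)$ vanishes after time $b$. Therefore
$$\sum_{a,b}\Gamma(a,b)^q\le2\beta M.\tag{4}$$

Apply Itô's formula to each product $\prod_\omega g_\tau(a_\omega)$, stopped at $\rho$. The stopped processes are bounded, so the stochastic integrals have mean zero. Only the covariation terms remain, and we get
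$$\mathbb E\|g_\rho\|_{U^s}^{2^s}\le\sum_{\omega'\ne\omega''}\mathbb E\sum_{\text{cubes}}\theta(a_{\omega'},a_{\omega''})\prod_\omega F(a_\omega).\tag{5}$$

Let $\nu$ be the number of bases. By symmetry, each $\omega$ lies in exactly $\nu(s+1)/2^s=\nu/q$ of them. In particular $\nu\ge q$, and
$$\prod_\omega F(a_\omega)=\prod_{\text{bases }E}\Big(\prod_{\omega\in E}F(a_\omega)^q\Big)^{1/\nu}.$$
For each basis $E$ we have $\sum_{\text{cubes}}\prod_{\omega\in E}F(a_\omega)^q\le M^{s+1}$. Fix a basis $E_0$ containing $\omega'$ and $\omega''$. Using $\theta^\nu\le\theta^q$ and (4),
$$\sum_{\text{cubes}}\theta(a_{\omega'},a_{\omega''})^\nu\prod_{\omega\in E_0}F(a_\omega)^q\le M^{s-1}\sum_{a,b}\Gamma(a,b)^q\le2\beta M^s.$$
Hölder's inequality with $\nu$ factors now bounds the sum over cubes in (5) by $(2\beta)^{1/\nu}M^{s+1-1/\nu}$. Hence
$$\mathbb E\|g_\rho\|_{U^s}^{2^s}\le C\beta^{1/\nu}T^{s-1/\nu}\,\mathbb EM_n.$$

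We have $g_\rho=g_n$ unless $M_n\ge T$. Since $2^s=q(s+1)$, Markov's inequality gives
$$\Pr\big[\|g_n\|_{U^s}^q>\Lambda\big]\le C\Big(\frac1T+\frac{\beta^{1/\nu}T^{s-1/\nu}}{\Lambda^{s+1}}\Big)\mathbb EM_n.$$
Take $\gamma=1/(\nu(s+1)-1)$ and $T=\Lambda(\Lambda/\beta)^\gamma$. Both terms in parentheses then equal $(\beta/\Lambda)^\gamma/\Lambda$. ∎

### 3.2 An Optimal Predictor

In general, one observation can reveal a great deal about the future, so Lemma 3.1 does not apply directly. We will sort the revisions into classes to which it does apply. The sorting must not depend on the window: this lets us charge each revision only a bounded amount in total over all timescales.

**Lemma 3.2.** *Let $n=2^k$, and let $x$ be any random element of $\{0,1\}^n$. Let $I=\{t+1,\dots,t+m\}$ be an independent random block with $B=2$, and put $y_a=\mathbb E[x_a\mid x_1,\dots,x_t]$ for $a\in I$. Then for every $\epsilon>0$,*
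$$\Pr\big[\|x-y\|_{U^s(I)}>\epsilon\big]\le\frac{C}{\epsilon^q(k+1)}.$$

*Proof.* **Weighing the revisions.** Generate each $x_a$ from its conditional distribution given $x_1,\dots,x_{a-1}$, using $W_a-W_{a-1}$ as the source of randomness. Then $\mathbb E[x_a\mid\mathcal F_t]=\mathbb E[x_a\mid x_1,\dots,x_t]$ at integer times $t$. The martingale representation theorem gives
$$\mathbb E[x_a\mid\mathcal F_\tau]=\mathbb Ex_a+\int_0^\tau v_r(a)\,dW_r,$$
where $v(a)$ is predictable and vanishes from time $a$ on. Let $S_\tau(a)^2=\int_0^\tau v_r(a)^2\,dr$.

Consider pairs $(\tau,a)$ with $a\in[n]$ and $0\le\tau\le a$, and think of each as the interval $[\tau,a]$. Define a random measure $\mu$ on pairs by $\mu([0,\tau]\times\{a\})=S_\tau(a)^q$. By BDG, its total mass $|\mu|$ satisfies $\mathbb E|\mu|\le Cn$. For every measurable $A\subseteq[0,a]$,
$$\Big(\int_Av_r(a)^2\,dr\Big)^{q/2}\le\int_A\frac q2S_r(a)^{q-2}v_r(a)^2\,dr=\mu(A\times\{a\}).\tag{6}$$
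To see this, differentiate $(\int_{A\cap[0,\tau]}v_r(a)^2\,dr)^{q/2}$ in $\tau$ and use $q\ge2$.

**Assigning heights.** Fix $\eta>0$. For $0\le l\le k$ and real $b\in[0,n]$, let
$$\mathcal S_l(b)=\{(\tau,a):\tau\le b\le a,\ a-\tau\le2^l\},\qquad Q_l(b)=\mu(\mathcal S_l(b)).$$
The process $Q_l$ is adapted and left-continuous. Define
$$H(\tau,a)=\min\{l\in\{0,\dots,k\}:\ a-\tau\le2^l\text{ and }Q_l(\tau)\le\eta2^l\},$$
with $\min\emptyset=\infty$. Then $H(\cdot,a)$ is predictable. We claim that, for all $b$ and $l$,
$$\mu\{(\tau,a):\tau\le b\le a,\ H(\tau,a)=l\}\le\eta2^l.\tag{7}$$
Indeed, let $(\tau,a)$ belong to this set. Every member $(\tau',a')$ with $\tau'\le\tau$ lies in $\mathcal S_l(\tau)$, so these members have total mass at most $Q_l(\tau)\le\eta2^l$. Letting $\tau$ increase to its supremum over the set proves (7).

**Few blocks are overloaded.** Call a block $I=\{t+1,\dots,t+2^j\}$ *overloaded* if $Q_j(b_I)>\eta2^j$ for some $b_I\in[t,t+2^j]$. In that case put $\mathcal S(I)=\mathcal S_j(b_I)$.

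We use a Vitali covering argument. Go through the overloaded blocks in decreasing order of level, and select $I$ if $\mathcal S(I)$ is disjoint from the sets of the blocks already selected. Charge every overloaded block $I'$, of level $j'$, to a selected block $I$ of level at least $j'$ with $\mathcal S(I)\cap\mathcal S(I')\ne\emptyset$. A pair in this intersection is an interval of length at most $2^{j'}$ that contains both $b_I$ and $b_{I'}$. So at most four blocks of each level are charged to $I$, and their total length is at most $8|I|\le8\mu(\mathcal S(I))/\eta$.

The overloaded blocks therefore have total length at most $8|\mu|/\eta$. It follows that
$$\Pr[\text{the random block is overloaded}]\le\frac C{\eta(k+1)}.\tag{8}$$

**The remaining blocks.** Fix $I=\{t+1,\dots,t+2^j\}$. For $l\le j$ and $a\in I$, put
$$g^{(l)}(a)=\int_t^a1[H(\tau,a)=l]\,v_\tau(a)\,dW_\tau.$$
If $I$ is not overloaded, then $H(\tau,a)\le j$ whenever $t\le\tau\le a\le t+2^j$. A stochastic integral vanishes almost surely on the event that its integrand vanishes. Hence, on the event that $I$ is not overloaded, $x-y=\sum_{l\le j}g^{(l)}$ on $I$ almost surely.

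By (6) and (7), Lemma 3.1 applies to $g^{(l)}$ with $\beta=\eta2^l$. Put $\kappa=\gamma/(2+2\gamma)$ and $\mu_l(I)=\mu\{(\tau,a):a\in I,\ H(\tau,a)=l\}$. Taking $\Lambda=\eta2^j2^{-\kappa(j-l)}$ and using (6) again, we obtain
$$\Pr\Big[\|g^{(l)}\|_{U^s(I)}^q>\eta2^{-\kappa(j-l)}\Big]\le C\,2^{-\gamma(j-l)/2}\,\frac{\mathbb E\mu_l(I)}{\eta|I|}.$$
The probability that one of these events occurs for the random block is thus at most
$$\frac C{\eta(k+1)n}\sum_{l=0}^k\mathbb E\mu_l([n])\sum_{j\ge l}2^{-\gamma(j-l)/2}\le\frac{C'}{\eta(k+1)},$$
because $\sum_l\mu_l([n])\le|\mu|$. Outside these events and the event in (8),
$$\|x-y\|_{U^s(I)}\le\eta^{1/q}\sum_{r\ge0}2^{-\kappa r/q}.$$
Choose $\eta=\Theta(\epsilon^q)$ so that the right side equals $\epsilon$. ∎

*Proof of the upper bounds in Theorem 1.4 for $s\ge3$.* Use only the first $2^k$ entries, where $k=\lfloor\log_2n\rfloor$. The error $Z$ in Lemma 3.2 is at most $1$, so
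$$\mathbb EZ^2\le\int_0^12z\min\Big\{1,\frac C{z^qk}\Big\}\,dz.$$
This is $O(\log k/k)$ for $q=2$ and $O(k^{-2/q})$ for $q>2$. Similarly, $\mathbb E(2Z/\epsilon-1)_+=O(1/(\epsilon^qk))$, and $(2z/\epsilon-1)_+\ge1[z\ge\epsilon]$. Let $\psi$ be either $z^2$ or $(2z/\epsilon-1)_+$. Both are convex and nondecreasing on $[0,\infty)$.

Consider the tables that assign a forecast in $[0,1]^I$ to each block $I$ and each binary history preceding it. They form a compact convex set. The quantity $\mathbb E\,\psi(\|x-y\|_{U^s(I)})$, for a random block $I$, is continuous and convex in the table, and linear in the distribution of $x$. By the minimax theorem, a single table attains the above bound on every binary sequence.

For $x\in[0,1]^n$, feed this table independent bits with means $x_a$. The forecast is independent of the bits inside its window. By Jensen's inequality, its expected loss against $x$ is at most its expected loss against the bits. ∎

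### 3.3 Matching Lower Bound

One distribution gives the lower bounds for all $s\ge1$. Let $k=\lceil\log_2n\rceil$ and $\delta=1/(8(k+1))$. Give each dyadic block $J\subseteq[2^k]$ a sign $\xi_J$, equal to $-1$ with probability $\delta$. Give each time $a$ a uniform sign $\zeta_a$. All signs are independent. Define
$$\sigma_a=\prod_{J\ni a}\xi_J,\qquad x_a=\frac{2+\sigma_a+\zeta_a}4.$$

**Lemma 3.3.** *For every $s\ge1$ there is $c>0$ such that, for every algorithm and every integer $1\le R\le k+1$,*
$$\Pr\big[\|x-y\|_{U^s(I)}\ge cR^{-1/q}\big]\ge\delta R/4.$$

**Remark 3.4.** For $\epsilon\le c$, take $R=\min\{k+1,\lfloor(c/\epsilon)^q\rfloor\}$. The error is then at least $\epsilon$ with probability at least $\frac1{64}\min\{1,(c/\epsilon)^q/(k+1)\}$. Integrating against $2\epsilon\,d\epsilon$ gives squared losses of $\Omega(1/k)$, $\Omega(\log k/k)$ and $\Omega(k^{-2/q})$ for $q<2$, $q=2$ and $q>2$, respectively. So Lemma 3.3 completes the proof of Theorem 1.4.

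*Proof of Lemma 3.3.* Fix a window $I$ of length $m$. Condition on the algorithm's coins, on $\xi_J$ for all $J\not\subseteq I$, and on $\zeta_a$ for all $a\notin I$. These determine whether the algorithm chooses $I$, and its forecast if it does. The other signs keep their original distribution. It suffices to prove the bound under this conditioning, for an arbitrary fixed $y$.

Suppose first that $m<4R$. Flipping one sign $\zeta_a$ with $a\in I$ changes $x$ by a vector of norm $\frac12m^{-1/q}$. By the triangle inequality, the error is at least $\frac14(4R)^{-1/q}$ with probability at least $1/2$.

Otherwise, choose $l\ge0$ with $4R2^l\le m<8R2^l$, and fix $R$ blocks $J_1,\dots,J_R\subseteq I$ of level $l$. By (3), the common value $u=\|1_{J_i}\|_{U^s(I)}$ is $\Omega(R^{-1/q})$. Call $J_i$ *rich* if $\|\sigma1_{J_i}\|_{U^s(I)}\ge u/2$.

Up to a global sign, $\sigma1_{J_i}$ is the vector whose entry at $a\in J_i$ is $\prod_{a\in J\subsetneq J_i}\xi_J$. This vector has norm at most $u$. Its mean is $(1-2\delta)^l1_{J_i}$, so its expected norm is at least $3u/4$. Hence $J_i$ is rich with probability at least $1/2$.

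Let $\mathcal E$ be the event that the error is at least $u/8$. We may assume $\Pr[\mathcal E]\le1/8$, since otherwise we are done. Let $\mathcal A_i$ be the event that $\mathcal E$ fails, $J_i$ is rich, and $\xi_{J_1}=\dots=\xi_{J_R}=1$. Then
$$\Pr[\mathcal A_i]\ge\tfrac12-\tfrac18-\delta R\ge\tfrac14.$$
On $\mathcal A_i$, flipping $\xi_{J_i}$ changes $x$ by a vector of norm at least $u/4$. The flip therefore maps $\mathcal A_i$ into $\mathcal E$, and its image has probability $\frac\delta{1-\delta}\Pr[\mathcal A_i]\ge\delta/4$. The $R$ images are disjoint, because in the $i$-th image $\xi_{J_i}$ is the only negative sign among $\xi_{J_1},\dots,\xi_{J_R}$. Thus $\Pr[\mathcal E]\ge\delta R/4$. ∎

## 4 Counting Unseen Progressions

The rate in Theorem 1.4 deteriorates with $s$. Progression counts can be predicted more accurately, because they are also insensitive to errors that are small on average. The cascade produces a residual that splits in just this way.

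**Lemma 4.1.** *For every $s\ge2$, Algorithm 1 with suitable parameters outputs a window $I$ and a forecast $y\in[0,1]^I$ with the following property. There is a random vector $z\in[0,1]^I$ such that*
$$\mathbb E\|x-z\|_{U^s(I)}^2=O\Big(\frac1{\log^2n}\Big),\qquad\mathbb E\,\frac{\|z-y\|_2^2}{|I|}=O\Big(\frac{\log\log n}{\log n}\Big).$$

**Remark 4.2.** For $s\ge3$ we have $\|z-y\|_{U^s(I)}^q\le\|z-y\|_2^2/|I|$. The lemma therefore gives squared loss $O((\log\log n/\log n)^{2/q})$ in $U^s$, which is optimal for $s=3$. The algorithm is efficient, since the potentials below are explicit polynomials of constant degree.

*Proof of Lemma 4.1.* Let $L=\lceil\log_2n\rceil$, $\lambda=L^{2^{s+1}}$ and $B=2\cdot4^s\lambda L$. Take
$$\Psi_{I,l}(g)=\lambda|I|\,\|g\|_{U^s(I)}^{2^s}=\lambda|I|^{-s}\|g1_I\|_{U^s}^{2^s}.$$
The vectors $u$ and $w$ in the definition of $\mathrm{rem}(I,J)$ have disjoint supports and entries in $[-1,1]$. Only cubes in $I$ with $a_\omega\in J$ for at least two indices $\omega$ contribute to the remainder. Extending two such indices to a basis shows that there are at most $4^s|J|^2|I|^{s-1}$ of these cubes. Hence
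$$\sum_{I\supsetneq J}\mathrm{rem}(I,J)\le4^s\lambda|J|\sum_{r\ge1}B^{-r}\le|J|/L.$$
There are $k\le L$ possible levels for $J$, so the right side in Lemma 2.1 is at most $2n$.

Let $j$ be the level of the chosen block, and put $z=y^{(j-1)}|_I$. Then $z-y=D_j$ and $x-z=\sum_{l<j}D_l$ on $I$. Lemma 2.1 gives
$$\mathbb E\,\frac{\|z-y\|_2^2}{|I|}\le\frac2{k+1}=O\Big(\frac{\log\log n}{\log n}\Big),\qquad\mathbb E\sum_{l<j}\|D_l\|_{U^s(I)}^{2^s}\le\frac2\lambda.$$
The second bound implies $\mathbb E\|x-z\|_{U^s(I)}^{2^s}\le2L^{2^s}/\lambda=2L^{-2^s}$. Jensen's inequality finishes the proof. ∎

*Proof of Theorem 1.5.* Predict $\mathrm{AP}_I(y)$, with $y$ from Lemma 4.1. For $g_0,\dots,g_s:I\to[-1,1]$, the generalized von Neumann inequality states that
$$\Big|\frac1{m^2}\sum_{a,h}\prod_{i=0}^sg_i(a+ih)\Big|\le C\min_i\|g_i\|_{U^s(I)}.$$
This is [TV06, Lemma 11.4], after embedding $I$ in a sufficiently large cyclic group of prime order $O(m)$. The left side is also at most $\min_i\|g_i\|_1/m$, since two terms determine a progression. Replacing one factor at a time gives
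$$|\mathrm{AP}_I(x)-\mathrm{AP}_I(y)|\le(s+1)\Big(C\|x-z\|_{U^s(I)}+\frac{\|z-y\|_2}{\sqrt m}\Big).$$
Square and apply Lemma 4.1. ∎

## A Proof of the Lower Bound in Theorem 1.2

If $K<256$, let $\Phi_I$ consist of the all-ones vector and use the lower bound for the mean. Otherwise, put $B=\lfloor\frac14\log_2K\rfloor\ge2$ and $k=1+\lfloor\log_Bn\rfloor$.

A *cell* of level $l\in\{0,\dots,k-1\}$ is an interval $\{2iB^l+1,\dots,2(i+1)B^l\}$. Give each cell $J$ a uniform sign $\xi_J$ and each time $a$ a uniform sign $\zeta_a$, all independent. Define
$$\Theta_a=\frac1{\sqrt k}\sum_{J\ni a}\xi_J,\qquad x_a=\begin{cases}(2+\cos\Theta_a+\zeta_a)/4,&a\text{ even},\\(2+\sin\Theta_a+\zeta_a)/4,&a\text{ odd}.\end{cases}$$
As in Lemma 3.3, fix a window $I$ and condition on the algorithm's coins and on all signs not attached to cells or times inside $I$. This fixes $y$. Write $g=x-y$.

If $m<4$, let $\Phi_I$ consist of one coordinate vector. The corresponding sign $\zeta_a$ alone forces a constant expected error.

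If $m\ge4$, choose $l$ with $4B^l\le m<4B^{l+1}$. The cells of level $l$ inside $I$ number fewer than $2B$, and they cover at least a third of $I$. Let $\Phi_I$ consist of the vectors that assign one sign to the even times and one sign to the odd times of each such cell, and vanish elsewhere. There are at most $4^{2B}\le K$ of them. The error is at least $\frac1m\sum_J|Z_J|$, where $J$ runs over these cells and
$$Z_J=\sum_{a\in J\text{ even}}g(a)+i\sum_{a\in J\text{ odd}}g(a).$$

Condition further on the signs of all cells of level above $l$, and let $\theta_J$ be their contribution to $\Theta$ on $J$. Averaging over the lower levels and over $\zeta$ gives
$$\mathbb E[Z_J\mid\xi_J]=c_J+\frac{|J|}8\cos(k^{-1/2})^l\,\exp\big(i\theta_J+i\xi_J/\sqrt k\big),$$
where $c_J$ does not depend on $\xi_J$. Since $\cos(k^{-1/2})^l\ge(1-\frac1{2k})^k\ge\frac12$, the two possible values are at distance at least $\frac{|J|}8\sin(k^{-1/2})$. Hence $\mathbb E|Z_J|=\Omega(|J|/\sqrt k)$.

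Summing over $J$, the expected error is $\Omega(1/\sqrt k)$. The expected squared error is therefore $\Omega(1/k)=\Omega(\min\{1,\log\log K/\log n\})$. ∎
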